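# Distributions on integral flows, with applications to routing under hard capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

*Let $x$ be a fractional flow of integer value $\ell$ in an acyclic network whose paths have at most $D$ edges, and suppose that $x$ uses at most a $1-\epsilon$ fraction of each integer capacity. We construct a distribution on integral flows that has mean $x$, never exceeds a capacity, and satisfies Bernstein-type tail bounds on every directed cut. The bounds lose a factor $O(\epsilon^{-1}\log^2 2D)$ in the exponent, and the dependence on $\epsilon$ is optimal. Capacities may equal one and may be given by polymatroids. The edges entering the sink may be confined, with no slack, to a base polytope. Sampling takes expected time polynomial in the input size and $\ell$. We give applications to: (a) choosing disjoint paths that share resources; (b) single-source unsplittable flow with many budgets; and (c) sampling a base of one matroid that is independent in another. The guarantees in (a) and (b) are bicriteria and assume a bound on what any one path consumes. In (c), slack is needed only in the second matroid.*

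## 1. Introduction

Srinivasan [22] showed how to select exactly $\ell$ out of a list of paths, with prescribed marginals, so that every non-negative linear function of the selection obeys a Chernoff bound. His motivation was to protect a connection by $\ell$ disjoint routes. Disjointness was arranged beforehand, by making the list consist of disjoint paths. We consider the problem in which there is no list, and the paths must be drawn from the network itself. Can a fractional flow of value $\ell$ be rounded to a random integral flow that **(i)** always respects the capacities, and **(ii)** is concentrated like a sum of $\ell$ independent paths?

Each requirement is easy alone. Integrality of the flow polytope gives (i), but a single coin may then decide the course of all $\ell$ paths. Drawing the paths independently [19] gives (ii), but can overload a unit capacity by a factor of order $\log n/\log\log n$ in a network with $n$ edges. We show that if the capacities have some slack, then (i) can be combined with (ii) at a cost polylogarithmic in the depth of the network.

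We work with polymatroidal networks [16, 17]. A *network* is an acyclic digraph $G=(V,E)$, with parallel edges allowed, in which every vertex lies on a path from the source $r$ to the sink $z$. Let $D$ be the largest number of edges on such a path. The edges leaving a vertex form a *bundle*, and so do the edges entering a vertex. Each bundle has its own integer-valued, monotone, submodular function $\rho$ with $\rho(\emptyset)=0$, given by a value oracle. The *sink bundle* consists of the edges entering $z$. Let $\ell\ge1$ be the value of its function on the whole bundle.

An $r$–$z$ flow $y\geq 0$ is *feasible* if it has value $\ell$ and $y(S)\le\rho(S)$ for every subset $S$ of every bundle. Thus $y$ lies in a base polytope on the sink bundle, and in a polymatroid on each other bundle. Ordinary edge and vertex capacities are special cases. The sink bundle can prescribe just the total value, or an exact demand for each of many terminals.

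A feasible flow $x$ has *slack* $\epsilon\in(0,1)$ if $x(S)\le(1-\epsilon)\rho(S)$ in all bundles other than the sink bundle. A *directed cut* is the set of edges leaving a set $U\subseteq V$ such that $r\in U$, $z\notin U$, and no edge enters $U$. Put

$$K=\lceil\log_2 3D\rceil,\qquad \Lambda=10K^2/\epsilon .$$

Call $\theta\in\mathbb R^E$ *admissible* if it is supported on one directed cut and $\|\theta\|_\infty\le 1/(2\Lambda)$. Our main result, Theorem 2.1, is that every feasible flow $x$ with slack $\epsilon$ can be rounded to a random vector $X$ with the following properties:

**(F1)** $\mathbf E[X]=x$;

**(F2)** with probability one, $X$ is a feasible integral flow;

**(F3)** for every admissible $\theta$,
$$\mathbf E\big[e^{\theta\cdot(X-x)}\big]\le\exp\Big(3\Lambda\sum_e\theta_e^2x_e\Big).$$

One distribution serves all directed cuts. Consequently, if $a\ge0$ is any weighting in which each $r$–$z$ path weighs at most one, then Theorem 3.1 gives

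$$\Pr\big[|a\cdot X-a\cdot x|\ge u\big]\le2\exp\Big(-\frac{u^2}{\Lambda(12\,a\cdot x+4u)}\Big).$$

Apart from the factor $O(\Lambda)$, this is Bernstein's inequality for $\ell$ independent paths. If $x_e\le1-\epsilon$ on all edges, we obtain it for $\ell$ *edge-disjoint* paths. If only $x_e\le1$, we obtain it for $\ell$ paths that use each edge at most twice. The factor $1/\epsilon$ is necessary (§3.4). We do not know whether any dependence on $D$ is necessary.

Several extensions of [22] are known. Gandhi, Khuller, Parthasarathy and Srinivasan [13] obtain negative correlation among the edges at each vertex of a bipartite graph. Chekuri, Vondrák and Zenklusen [6] obtain it for matroid bases. Where negative correlation is available, it gives sharper tails than (F3). The closest work to ours is [7], which follows [1] in using slack to break long alternating cycles. It gives tail bounds with loss $O(1/\epsilon)$ for matchings and for matroid intersection. Bipartite matchings and matroid intersection are networks of constant depth.

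For deep networks, the methods we know round a fixed decomposition into paths, and they exceed unit capacities by amounts that grow with $D$. The local lemma gives congestion $O(\log D/\log\log D)$ [18]; see [2, 3] for iterated and discrepancy-based rounding. We know of no earlier scheme that combines constant congestion with such tail bounds at arbitrary depth.

Breaking cycles as in [1, 7] is costly in a deep network. Discarding one edge means discarding a whole path, and every layer has its own cycles to break. We instead run a Markov chain on feasible *integral* flows, in which the expected step from $F$ is proportional to $x-F$. Deriving concentration from a linear drift is an idea from Stein's method [4], although our chain need not be reversible. The main task is to decompose $x-F$ into feasible moves that rarely cross any given directed cut many times. Our moves are the excursions of a random walk in a residual graph, to which the slack lets us add shortcuts at all dyadic scales. The analysis uses two standard tools: Dirichlet forms for non-reversible walks (see [14]), and Kac's moment formula (see [11]).

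**(a). Disjoint Multi-path Routing with Shared Resources.** Each of several terminal pairs needs $\ell_i$ edge-disjoint paths. The paths consume $m$ shared resources, and we wish to minimize the largest load. A resource may be spread over many edges, as with a region whose links can fail together. We assume that no single path consumes more than one unit of any resource. In [22] the candidate paths are listed in advance. Chekuri and Idleman [5] dispense with the list when the resources are the edges, by choosing all paths of a pair in one draw. For general resources, one such draw can change a load by $\ell_i$. We obtain load $C^*+O(\sqrt{\Lambda C^*\log m}+\Lambda\log m)$, where $C^*$ is the fractional optimum. This holds either with $\lfloor(1-\epsilon)\ell_i\rfloor$ disjoint paths for each pair, or with all $\ell_i$ paths and no edge used more than twice by one pair.

**(b). Unsplittable Flow with Many Budgets.** A single-source flow can be made unsplittable while adding at most the largest demand to each edge [8]. One cost function can be preserved if the flow on each edge may also double [21]. We handle polynomially many cost functions at once, with additive errors governed by the most expensive path in the support of the flow. The congestion bound is independent of the size of the network and of the number of cost functions.

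**(c). Bases under a Second Matroid Constraint.** The rounding of [7] for matroid intersection scales all marginals by $1-\epsilon$, so its output need not be a base of either matroid. We show that slack in one matroid suffices. The output is always a base of the other, and the loss in the exponent remains $O(1/\epsilon)$.

The sampler is constructed in §2. The applications, and the lower bound in terms of $\epsilon$, are in §3.

## 2. The sampling algorithm

Fix a feasible flow $x$ with slack $\epsilon$. In statements about running time, $x$ and $\epsilon$ are rational. Write $\chi_e$ for the unit vector of $e$. We use two classical facts.

**Fact 1** ([9, 16, 17]; see [20]). *For any feasible flow $y$, the feasible flows $y'$ with $\lfloor y_e\rfloor\le y'_e\le\lceil y_e\rceil$ for all $e$ form an integral polytope.*

We can express $y$ as a convex combination of vertices of this polytope in polynomial time [15]. Let $\texttt{round}(y)$ be a vertex drawn according to that combination. Its mean is $y$.

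**Fact 2** (see [12]). *Let $Q$ be an integral polymatroid or an integral base polytope. Let $u,u'\in Q$, with $u$ integral. Then $u'-u$ is a non-negative combination of vectors $d$ of the forms $\chi_e$, $-\chi_f$ and $\chi_e-\chi_f$, where $u'_e>u_e$, $u'_f<u_f$ and $u+d\in Q$. For a base polytope only the third form occurs.*

Indeed, intersect $Q$ with the constraints that each coordinate is at least, at most, or equal to that of $u$, according to the sign of $u'-u$. The result is an integral generalized polymatroid with vertex $u$, and the edges of such a polytope have the stated directions. The coefficients can be found by linear programming.

### 2.1. The basic recipe

Put $R=6\ell D$ and $\psi(s)=e^s-1-s$. We will design a procedure $\texttt{step}(F)$ that maps any feasible integral flow $F$ to a random feasible integral flow $F+\Delta$, so that:

**(S1)** $\mathbf E[\Delta]=(x-F)/R$;

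**(S2)** $\displaystyle \mathbf E\big[\psi(|\theta\cdot\Delta|)\big]\le\frac{\Lambda}{R}\sum_e\theta_e^2(x_e+F_e)$ for every admissible $\theta$.

The algorithm sets $F_0=\texttt{round}(x)$ and $F_{j+1}=\texttt{step}(F_j)$. It outputs $X=F_T$, where $T=\lceil2R\ln\ell\rceil$.

**Lemma 2.1** *If `step` satisfies (S1) and (S2), then $X$ satisfies (F1), (F2) and (F3).*

**Proof.** Property (F2) is immediate, and (S1) gives $\mathbf E[F_j]=x$ for all $j$ by induction.

Let $\theta$ be admissible, and write $\sigma^2(\theta)=\sum_e\theta_e^2x_e$. Using $e^s\le1+s+\psi(|s|)$, then (S1) and (S2), and then $1+s\le e^s$, we get

$$\mathbf E\big[e^{\theta\cdot(F_{j+1}-x)}\mid F_j\big]\le\exp\Big(\theta'\cdot(F_j-x)+\frac{2\Lambda}{R}\sigma^2(\theta)\Big),
\qquad \theta'_e=\theta_e\Big(1-\frac{1-\Lambda\theta_e}{R}\Big).\tag{1}$$

Since $\Lambda|\theta_e|\le1/2$ and $R\ge6$, we have $|\theta'_e|\le(1-\frac1{2R})|\theta_e|$. In particular $\theta'$ is admissible. Apply (1) for $j=T-1,\dots,0$, and use $\sum_{k\ge0}(1-\frac1{2R})^{2k}\le 24R/23$. This gives

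$$\mathbf E\big[e^{\theta\cdot(X-x)}\big]\le e^{(48/23)\Lambda\sigma^2(\theta)}\;\mathbf E\big[e^{\eta\cdot(F_0-x)}\big]$$

for a deterministic vector $\eta$ with $|\eta_e|\le|\theta_e|/\ell$.

Every feasible flow has total value $\ell$ on a directed cut. Hence $Y=\eta\cdot(F_0-x)$ satisfies $|Y|\le2\|\theta\|_\infty\le1$. Also $\mathbf E[Y]=0$, and by Cauchy–Schwarz,

$$\mathbf E[Y^2]\le\mathbf E[(\eta\cdot F_0)^2]\le\ell\sum_e\eta_e^2x_e\le\sigma^2(\theta).$$

So $\mathbf E[e^Y]\le1+\mathbf E[Y^2]\le e^{\sigma^2(\theta)}$. Since $(48/23)\Lambda+1\le3\Lambda$, (F3) follows. □

Two natural candidates for `step` fail. Adding a random path of $x$ and deleting a random path of $F$ can violate the capacities. Pushing flow around a cycle from an arbitrary decomposition of $x-F$ can violate (S2), since the cycle may cross one directed cut $\Omega(\ell)$ times.

### 2.2. Algorithm and analysis

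Fix a feasible integral flow $F$. Form $\hat G$ by replacing each edge $e=(u,v)$ with a path $u\to e^-\to e^+\to v$. The edge $(e^-,e^+)$ is the *middle* of $e$, and the other two edges are its *stubs*. We identify a bundle at a vertex with the corresponding stubs at that vertex. A vector on $E$ is extended to $\hat G$ by giving all three parts of an edge the same value.

We build a weighted digraph $H$. Each *arc* $\alpha$ of $H$ is a path in $\hat G$ whose edges may be traversed in either direction. We treat this path as a single step from its first node $\alpha^{\rm t}$ to its last node $\alpha^{\rm h}$. Its weight is $w_\alpha>0$, and its signed incidence vector is $\zeta_\alpha$. The nodes of $H$ are the ends of its arcs. Put

$$y=x-(1-\epsilon)F.$$

There are three kinds of arcs.

**Middle arcs.** For each $e$ with $y_e\neq0$, an arc of weight $|y_e|$ traverses the middle of $e$. It goes forward if $y_e>0$ and backward otherwise.

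**Local arcs.** On each bundle other than the sink bundle, apply Fact 2 to $u=F$ and $u'=x/(1-\epsilon)$. After scaling by $1-\epsilon$, this expresses $y$ as $\sum_d\lambda_dd$ on that bundle. On the sink bundle, express $x-F$ in this form, using $u'=x$. Each $d$ with $\lambda_d>0$ gives an arc of weight $\lambda_d$. The arc traverses the stub of $e$ forward if $d=\chi_e$, and the stub of $f$ backward if $d=-\chi_f$. If $d=\chi_e-\chi_f$ it does both, in the order that makes a path.

**Express arcs.** Decompose $F$ into $\ell$ paths from $r$ to $z$. For each such path $P$, let $\hat P=(v_0=r,v_1,\dots,v_q)$ be the corresponding path in $\hat G$ with its last stub removed. Note that $q<3D\le2^K$. For each $k=0,\dots,K-1$, cut $\hat P$ at the indices divisible by $2^k$. Each resulting piece, traversed backward, is an arc of weight $\epsilon/K$.

The express arcs contribute $-\epsilon F_e$ to each part of $e$, except for a stub at $z$. Together with the sign conditions in Fact 2, this gives

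$$\sum_\alpha w_\alpha\zeta_\alpha=x-F,\qquad \sum_\alpha w_\alpha|\zeta_\alpha|\le x+F\tag{2}$$

on every edge of $\hat G$. Since $x$ and $F$ have the same value, $x-F$ is a circulation. Hence $H$ is *balanced*: the arcs entering a node $v$ and the arcs leaving it have the same total weight $\pi(v)$. Also $\sum_\alpha w_\alpha\le3\sum_e(x_e+F_e)\le R$.

Call a node *occupied* if it lies on some $\hat P$. Arcs traverse a part of $e$ backward only if $F_e>0$. So an arc leaving an unoccupied node either moves one edge forward in $\hat G$ or ends at an occupied node. Every walk in $H$ therefore reaches an occupied node within $3D$ steps. From there, express arcs lead to $r$. Being balanced, $H$ is thus strongly connected.

The *forward walk* leaves $v$ along an outgoing arc $\alpha$ with probability $w_\alpha/\pi(v)$. The *backward walk* does the same with incoming arcs. Both stop at $r$, and are empty if started there. An *excursion* is a closed walk $\omega=(\alpha_1,\dots,\alpha_N)$ in $H$ from $r$ to $r$ with $\alpha_i^{\rm h}\ne r$ for $i<N$. Define

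$$N(\omega)=N,\qquad Z(\omega)=\sum_{i=1}^N\zeta_{\alpha_i},\qquad w(\omega)=\prod_{i=1}^Nw_{\alpha_i}\Big/\prod_{i=1}^{N-1}\pi(\alpha_i^{\rm h}).$$

The vector $Z(\omega)$ is a circulation in $\hat G$, so it is also a circulation in $G$.

The procedure $\texttt{step}(F)$ is as follows.

1. Choose at most one arc, taking $\alpha$ with probability $w_\alpha/R$. If none is chosen, return $F$.
2. Extend $\alpha$ to an excursion $\omega$, by a forward walk from $\alpha^{\rm h}$ and an independent backward walk from $\alpha^{\rm t}$.
3. Return $\texttt{round}\big(F+Z(\omega)/N(\omega)\big)$.

The argument of `round` in line 3 is a feasible flow. To see this, restrict to the stubs of one bundle. Each $F+\zeta_{\alpha_i}$ lies in the polytope of that bundle. For a local arc of the bundle, this is Fact 2. An express arc contributes zero to the sink bundle. To any other bundle it contributes zero or $-\chi_f$ with $F_f\ge1$, and polymatroids are closed downward. All remaining arcs contribute zero. The average of these $N$ points is $F+Z/N$.

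**Theorem 2.1** *Let $x$ be a feasible flow with slack $\epsilon$ in a network whose paths have at most $D$ edges. The algorithm of §2.1, with the above procedure `step`, outputs a flow $X$ that satisfies (F1), (F2) and (F3). Its expected running time is polynomial in the input size, $\ell$ and $1/\epsilon$. The dependence on $1/\epsilon$ can be removed by skipping the steps when $\Lambda\ge\ell$.*

We begin with an identity for excursions. Mark one position of $\omega$, and let $\alpha$ be the arc there. By its definition, $w(\omega)$ factors as

$$w(\omega)=w_\alpha\cdot\Pr[\text{backward walk traces the part before the mark}]\cdot\Pr[\text{forward walk traces the part after it}].\tag{3}$$

Both walks reach $r$ with probability one. Summing (3) over marked excursions therefore gives

$$\sum_\omega w(\omega)\,|\{i:\alpha_i=\alpha\}|=w_\alpha .\tag{4}$$

Identity (3) also shows that `step` generates $\omega$ with probability $w(\omega)N(\omega)/R$.

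Put $\kappa=K^2/\epsilon$, so that $\kappa\ge4$ and $\Lambda=10\kappa$. For a function $\phi$ on the nodes of $H$, let

$$\mathcal E(\phi)=\sum_\alpha w_\alpha\big(\phi(\alpha^{\rm t})-\phi(\alpha^{\rm h})\big)^2 .$$

The express arcs are there to provide the next inequality.

**Lemma 2.2** *If $\phi(r)=0$, then $\sum_P\max_{v\in\hat P}\phi(v)^2\le\kappa\,\mathcal E(\phi)$, where the sum is over the $\ell$ paths of $F$.*

**Proof.** The binary expansion of $j$ splits the segment $(v_0,\dots,v_j)$ of $\hat P$ into at most $K$ of the pieces that define express arcs of $P$. By Cauchy–Schwarz, $\phi(v_j)^2$ is at most $K$ times the sum of $(\phi(\alpha^{\rm t})-\phi(\alpha^{\rm h}))^2$ over all express arcs of $P$. These arcs have weight $\epsilon/K$, and each path has its own arcs. Sum over $P$. □

Now fix an admissible $\theta$, supported on the directed cut defined by $U$. Let $\hat U$ consist of $U$ and the nodes joined to $U$ by a stub. An arc is *crossing* if it traverses the middle of a cut edge. Local arcs are never crossing. Each path of $F$ meets the cut exactly once, so a crossing arc $\alpha$ traverses exactly one cut edge $e(\alpha)$.

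The crossing arcs are precisely the arcs with exactly one end in $\hat U$. Call such an arc *outward* if it leaves $\hat U$ and *inward* if it enters $\hat U$. Along any walk the two types alternate. Define

$$A(\omega)=\sum_{i:\ \alpha_i\text{ crossing}}|\theta_{e(\alpha_i)}| .$$

**Lemma 2.3** $\displaystyle\sum_\omega w(\omega)\,\psi(A(\omega))\le\Lambda\sum_e\theta_e^2(x_e+F_e)$.

**Proof.** Give the functions on crossing arcs the inner product $\langle g,g'\rangle=\sum_\alpha w_\alpha g(\alpha)g'(\alpha)$. Let $S(\alpha,\beta)$ be the probability that $\beta$ is the first crossing arc used by the forward walk from $\alpha^{\rm h}$. Then $\sum_\beta S(\alpha,\beta)\le1$.

By (3), $\sum_\alpha w_\alpha S(\alpha,\beta)$ is the weighted count, over all excursions, of those occurrences of $\beta$ that have an earlier crossing. By (4) it is at most $w_\beta$. These two bounds and Cauchy–Schwarz give $\|S\|\le1$.

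Let $\Gamma=\sum_{j\ge0}S^j$. The series converges because the walk has finite expected length. We claim that

$$\|\Gamma\|\le5\kappa .\tag{5}$$

We first treat the inward arcs. Charge each inward express arc to its own path. A path has $K$ such arcs, of total weight $\epsilon$. An inward middle arc on $e$ has weight at most $(1-\epsilon)F_e$; split its weight equally among the $F_e$ paths through $e$. Each path $P$ is charged at most one in total, and all arcs charged to it have both ends on $\hat P$. So whenever $\phi(r)=0$, Lemma 2.2 gives

$$\sum_{\alpha\text{ inward}}w_\alpha\phi(\alpha^{\rm t})^2\le\kappa\,\mathcal E(\phi),\qquad\sum_{\alpha\text{ inward}}w_\alpha\phi(\alpha^{\rm h})^2\le\kappa\,\mathcal E(\phi).\tag{6}$$

For any function $g$ on the arcs of $H$, let $\phi(v)$ be the expected sum of $g$ along the forward walk from $v$. Then $\phi(r)=0$, and for $v\ne r$,

$$\sum_{\alpha:\ \alpha^{\rm t}=v}w_\alpha\big(\phi(v)-\phi(\alpha^{\rm h})\big)=\sum_{\alpha:\ \alpha^{\rm t}=v}w_\alpha g(\alpha).$$

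Multiply by $\phi(v)$ and sum over $v$. Since $H$ is balanced, $\sum_\alpha w_\alpha\phi(\alpha^{\rm t})^2=\sum_\alpha w_\alpha\phi(\alpha^{\rm h})^2$. We obtain

$$\tfrac12\,\mathcal E(\phi)=\sum_\alpha w_\alpha\, g(\alpha)\,\phi(\alpha^{\rm t}).\tag{7}$$

Suppose $g$ is supported on inward arcs. Then (7) and the first bound in (6) give $\sqrt{\mathcal E(\phi)}\le2\sqrt\kappa\,\|g\|$. By the second bound in (6), the function $\alpha\mapsto\phi(\alpha^{\rm h})$ on inward arcs has norm at most $2\kappa\|g\|$.

Because crossings alternate, $S$ exchanges the functions supported on inward arcs with those supported on outward arcs. Thus $\Gamma_0=\sum_{j\ge0}S^{2j}$ preserves these two orthogonal subspaces. On the inward subspace, $(\Gamma_0g)(\alpha)=g(\alpha)+\phi(\alpha^{\rm h})$, so the norm of $\Gamma_0$ there is at most $1+2\kappa$. The identity $\Gamma_0=I+S\Gamma_0S$ then bounds its norm on the outward subspace by $2+2\kappa$. Finally $\Gamma=(I+S)\Gamma_0$, so $\|\Gamma\|\le4+4\kappa\le5\kappa$. This proves (5).

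Now take $g(\alpha)=|\theta_{e(\alpha)}|$ on crossing arcs and $g=0$ elsewhere. Let $M$ be multiplication by $g$. For $k\ge2$,

$$A(\omega)^k\le k!\sum_{i_1\le\dots\le i_k}g(\alpha_{i_1})\cdots g(\alpha_{i_k}).$$

Apply (3) with the mark at $i_1$, and use the Markov property at $i_2,\dots,i_{k-1}$. This gives

$$\frac1{k!}\sum_\omega w(\omega)A(\omega)^k\le\big\langle g,(\Gamma M)^{k-2}\Gamma g\big\rangle\le(5\kappa)^{k-1}\|\theta\|_\infty^{k-2}\|g\|^2 .$$

Since $5\kappa\|\theta\|_\infty\le1/4$, the sum over $k\ge2$ is at most $10\kappa\|g\|^2$. By (2), $\|g\|^2\le\sum_e\theta_e^2(x_e+F_e)$. □

**Proof of Theorem 2.1.** We verify (S1) and (S2), and apply Lemma 2.1. Given $\omega$, the change $\Delta$ has mean $Z(\omega)/N(\omega)$. By (4) and (2),

$$\mathbf E[\Delta]=\frac1R\sum_\omega w(\omega)Z(\omega)=\frac1R\sum_\alpha w_\alpha\zeta_\alpha=\frac{x-F}R,$$

which is (S1).

For (S2), condition on $\omega$. Each $Z_e$ is an integer with $|Z_e|\le N$. By the definition of `round`, $\Delta_e\in\{0,\operatorname{sign}Z_e\}$ and $\mathbf E|\Delta_e|=|Z_e|/N$. Put $W=\sum_e|\theta_e||\Delta_e|$. Since $\sum_e|\theta_e||Z_e|\le A(\omega)$, we have

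$$|\theta\cdot\Delta|\le W\le A(\omega),\qquad\mathbf E[W\mid\omega]\le A(\omega)/N(\omega).$$

On $[0,\infty)$ the function $\psi$ is convex and increasing, and $\psi(0)=0$. Hence

$$\mathbf E\big[\psi(|\theta\cdot\Delta|)\mid\omega\big]\le\psi(A(\omega))/N(\omega).$$

Multiply by the probability $w(\omega)N(\omega)/R$ of $\omega$, sum, and apply Lemma 2.3. This proves (S2).

For the running time, only the length of the walks needs attention. Let $h(v)$ be the expected length of the forward walk from $v$, and let $h^*=\max_vh(v)$. Identity (7) with $g\equiv1$ gives $\mathcal E(h)\le2Rh^*$. By Lemma 2.2, $h(v)\le\sqrt{2\kappa Rh^*}$ at every occupied node. Hence $h^*\le3D+\sqrt{2\kappa Rh^*}$, which implies $h^*\le6D+2\kappa R$. By (3), the arc chosen in line 1 has a uniformly random position in $\omega$. So the backward walk in line 2 has the same expected length as the forward walk.

Finally, suppose $\Lambda\ge\ell$. Then $F_0=\texttt{round}(x)$ already satisfies (F3). Indeed, for admissible $\theta$, the centered variable $Y=\theta\cdot(F_0-x)$ has $|Y|\le\ell/\Lambda\le1$ and $\mathbf E[Y^2]\le\ell\sum_e\theta_e^2x_e$, as in Lemma 2.1. So the steps are needed only when $\Lambda<\ell$, and in that case $1/\epsilon<\ell$. □

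## 3. Applications to approximation algorithms

We first pass from directed cuts to arbitrary weightings. Call $a\in\mathbb R_{\ge0}^E$ *path-bounded* if every $r$–$z$ path has $a$-weight at most one.

**Theorem 3.1** *Let $X^1,\dots,X^k$ be independent random flows, possibly in different networks, each satisfying (F1) and (F3) with a parameter at most $\Lambda$. Let $a^i$ be path-bounded in the $i$th network. Put $Y=\sum_ia^i\cdot X^i$ and $\mu=\mathbf E[Y]$. Then for all $u>0$,*

$$\Pr[|Y-\mu|\ge u]\le2\exp\Big(-\frac{u^2}{\Lambda(12\mu+4u)}\Big).$$

**Proof.** Consider one flow $X$ and its weighting $a$. Let $p(v)\in[0,1]$ be the largest weight of an $r$–$v$ path. Every edge $e=(v,v')$ has $p(v')-p(v)\ge a_e$. For $t\in[0,1)$ define

$$b^t_e=\begin{cases}a_e/(p(v')-p(v))&\text{if }p(v)\le t<p(v'),\\0&\text{otherwise.}\end{cases}$$

Then $0\le b^t_e\le1$ and $a=\int_0^1b^t\,dt$. Each $b^t$ is either zero or supported on the directed cut defined by $\{v:p(v)\le t\}$. The logarithm of a moment generating function is convex. So for $|s|\le1/(2\Lambda)$, (F3) gives

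$$\ln\mathbf E\big[e^{s\,a\cdot(X-x)}\big]\le\int_0^13\Lambda s^2\sum_e(b^t_e)^2x_e\,dt\le3\Lambda s^2\,(a\cdot x).$$

By independence, $\mathbf E[e^{s(Y-\mu)}]\le e^{3\Lambda\mu s^2}$. Apply Markov's inequality with $s=\pm u/(6\Lambda\mu+2\Lambda u)$. □

In particular, for any $m\ge2$ such sums, with probability at least $1/2$ all of them satisfy

$$|Y_j-\mu_j|\le O\big(\sqrt{\Lambda\mu_j\log m}+\Lambda\log m\big).\tag{8}$$

In the algorithms below, we repeat the sampling until (8) holds.

### 3.1. Disjoint Multi-path Routing with Shared Resources

We are given a digraph on $n$ vertices, pairs $(s_i,t_i)$ with positive integers $\ell_i$, and $m\ge2$ resources. Each path that uses edge $e$ consumes $a^j_e\ge0$ units of resource $j$ there. We assume that every simple $s_i$–$t_i$ path consumes at most one unit of each resource in total. This corresponds to the balance assumption in [22].

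The linear relaxation asks for $s_i$–$t_i$ flows $x^i$ of value $\ell_i$, with $0\le x^i_e\le1$, that minimize $\max_j\sum_ia^j\cdot x^i$. Suppose it is feasible, with optimum $C^*$.

**Theorem 3.2** *Under these assumptions, for any $\epsilon\in(0,1)$, we can find in expected polynomial time $\lfloor(1-\epsilon)\ell_i\rfloor$ edge-disjoint $s_i$–$t_i$ paths for each $i$, such that every resource has load at most*

$$C^*+O\big(\sqrt{\Lambda C^*\log m}+\Lambda\log m\big),\qquad\Lambda=O(\epsilon^{-1}\log^2n).$$

*Alternatively, we can find $\ell_i$ paths for each $i$, with no edge used more than twice by one pair, and the same bound with $\Lambda=O(\log^2n)$.*

**Proof.** Remove flow cycles from each $x^i$; this raises no load. The support of $x^i$ is now a network with $D<n$, and each $a^j$ is path-bounded in it.

For the first claim, scale $x^i$ down to value $\lfloor(1-\epsilon)\ell_i\rfloor$, dropping the pair if this is zero. The scaled flow has slack $\epsilon$ for unit capacities. For the second claim, $x^i$ itself has slack $1/2$ for capacities equal to two. In both cases the sink bundle fixes only the total value. Round the pairs independently by Theorem 2.1, decompose the results into paths, and apply (8). □

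For fixed $\epsilon$, the load is thus $(1+o(1))C^*$ whenever $C^*$ grows faster than $\log^2n\log m$.

### 3.2. Unsplittable Flow with Many Budgets

Let $x$ be an acyclic flow that carries $d_i\in(0,1]$ units from a source $r$ to each terminal $t_i$. Suppose its paths have at most $D$ edges. Let $a^1,\dots,a^m\ge0$ be costs per unit of flow, with $m\geq 2$. Scale them so that each path from $r$ to a terminal in the support of $x$ costs at most one under each $a^j$. An unsplittable flow sends each demand along a single path.

**Theorem 3.3** *In this setting, for any $\epsilon\in(0,1]$, we can find in expected time polynomial in the input size and $1/\epsilon$ an unsplittable flow $f$ such that, for all $e$ and $j$,*

$$f_e\le(1+\epsilon)^2x_e+1+\frac1\epsilon,\qquad a^j\cdot f\le(1+\epsilon)\,a^j\cdot x+O\Big(\sqrt{\Lambda\,(a^j\cdot x)\log m}+\Lambda\log m\Big),$$

*where $\Lambda=O(\epsilon^{-1}\log^22D)$.*

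**Proof.** We group the demands geometrically, as is standard for this problem [10, 21]. Write $x=\sum_id_iy^i$, where $y^i$ is a unit flow from $r$ to $t_i$. Put $\gamma=1/(1+\epsilon)$. Let class $q\ge0$ consist of the terminals with $\gamma^{q+1}<d_i\le\gamma^q$, and let $x^q$ be the sum of their flows $y^i$. Then $\sum_q\gamma^qx^q\le(1+\epsilon)x$.

For each non-empty class, take the support of $x^q$ and join the terminals of the class to a new sink. Extend $x^q$ by one unit on each new edge, and let the sink bundle require exactly these values. Give each edge capacity $\lceil(1+\epsilon)x^q_e\rceil$, so that $x^q$ has slack $\epsilon/(1+\epsilon)$.

Round the classes independently by Theorem 2.1. Each resulting flow $X^q$ decomposes into one path per terminal, and we route the demands along these paths. Then

$$f_e\le\sum_q\gamma^qX^q_e\le(1+\epsilon)\sum_q\gamma^qx^q_e+\sum_{q\geq 0}\gamma^q\le(1+\epsilon)^2x_e+1+\frac1\epsilon .$$

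Also $a^j\cdot f\le\sum_q(\gamma^qa^j)\cdot X^q$. This sum has mean at most $(1+\epsilon)\,a^j\cdot x$, and (8) applies to it. □

### 3.3. Bases under a Second Matroid Constraint

**Theorem 3.4** *Let $M_1$ and $M_2$ be matroids on $E$, given by independence oracles, and let $\epsilon\in(0,1)$. Suppose that $x$ is in the base polytope of $M_1$ and that $x/(1-\epsilon)$ is in the independent set polytope of $M_2$. In expected polynomial time we can sample a base of $M_1$ that is independent in $M_2$, whose indicator vector $X$ has mean $x$ and satisfies*

$$\mathbf E\big[e^{\theta\cdot(X-x)}\big]\le\exp\Big(\frac{120}{\epsilon}\sum_e\theta_e^2x_e\Big)\qquad\text{whenever }\|\theta\|_\infty\le\epsilon/80 .$$

**Proof.** We may assume that $M_1$ has positive rank. Take one edge from $r$ to $z$ for each element of $E$. Give the sink bundle the rank function of $M_1$, and the bundle leaving $r$ that of $M_2$. Here $E$ is a directed cut, $D=1$ and $\Lambda=40/\epsilon$. Apply Theorem 2.1. □

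For example, if $M_1$ is the graphic matroid of a connected graph, the output is always a spanning tree and always satisfies the second matroid constraint. Any $m$ linear functions with coefficients in $[0,1]$ can then be kept within the error (8), with $\Lambda=40/\epsilon$.

### 3.4. The need for slack

Let $\epsilon\le1/8$ and $k=\lfloor1/(4\epsilon)\rfloor$. Take vertices $h_j$ and $t_j$ for $j\in\mathbb Z_k$, with the following edges and flow values:

$$x(r,h_j)=1-\epsilon,\qquad x(h_j,t_j)=x(h_{j+1},t_j)=\frac{1-\epsilon}2,\qquad x(r,t_j)=\epsilon,\qquad x(t_j,z)=1 .$$

The sink bundle requires one unit on each edge $(t_j,z)$. In the other bundles, these edges have capacity two and all remaining edges have capacity one. Then $x$ has slack $\epsilon$, and $D=3$.

Let $X$ be any random flow satisfying (F1) and (F2). Let $Y$ count the edges $(h_j,t_j)$ that it uses. These edges lie in one directed cut, and $\mu=\mathbf E[Y]=(1-\epsilon)k/2$. With probability at least $1-\epsilon k\ge3/4$, no edge $(r,t_j)$ is used. In that event $X$ follows one of the two perfect matchings of an even cycle, so $Y\in\{0,k\}$. Hence $\operatorname{Var}Y\ge3\mu^2/4$.

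On the other hand, (F3) with any parameter $\Lambda'$ implies $\operatorname{Var}Y\le6\Lambda'\mu$. So $\Lambda'\geq\mu/8=\Omega(1/\epsilon)$ is necessary, already at constant depth.

The same graph without the edges $(r,t_j)$, and with arbitrary $k\geq 2$, shows why Theorem 3.2 is bicriteria. Treat the two matchings as two resources, and ask for $k$ edge-disjoint paths. The fractional optimum is $k/2$, while every integral solution has load $k$.

We leave open whether Theorem 2.1 holds with $\Lambda=O(1/\epsilon)$ at every depth.
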